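\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}
\title[Vector quantile regression, from sorting to linear programming]{Vector quantile regression with a scalar response, from sorting to linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the complexity of vector quantile regression for a scalar response, that is, of quantile regression with monotone rank scores. Without regressors, this problem is solved by sorting. We show that with a single regressor, on a grid whose size is proportional to the sample size $n$, every polytope occurs as the set of solutions, and every dense linear feasibility problem over the simplex is encoded by a sample of linear size. With two regressors, sparse problems with binary-encoded coefficients are encoded in linear size, with or without a grid. Specification removes this difficulty. Consider i.i.d.\ data from a smooth quasi-specified model, with a fixed number of bounded regressors and conditional densities bounded above and below. With high probability, on every grid and without one, each solution either coincides with that of Koenker and Bassett or is within $O(\log n/n)$ of it, and a solution of accuracy $\delta$ can be computed in an expected $n\polylog(n/\delta)$ operations.

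\vspace{0.1cm}\emph{Keywords:} vector quantile regression, mean independence, regression rank scores, quantile crossing, linear programming

\vspace{0.1cm}\emph{JEL Classification:} C21, C61, C63
\end{abstract}

\maketitle

\section{Introduction}

Classical quantile regression owes much of its success to the ease with which it is computed. Given observations $(X_i,Y_i)\in\R^N\times\R$, $1\le i\le n$, put $Z_i=(1,X_i)$ and let $\bar Z$ be the mean of the $Z_i$. The regression quantile $\hat\theta(t)$ of Koenker and Bassett (1978) is a solution of
\begin{equation}\label{kb}
\min_{\vartheta\in\R^{1+N}}\ \frac1n\sum_i (Y_i-Z_i^\top\vartheta)^+ +(1-t)\bar Z^\top\vartheta .
\end{equation}
The regression rank scores $V_i(t)$ (Gutenbrunner and Jure\v{c}kov\'a, 1992) solve the dual program\footnote{Multipliers are shown in brackets.}
\begin{equation}\label{scores}
\max_{V\in[0,1]^n}\ \frac1n\sum_i V_iY_i\quad\text{s.t.}\quad \frac1n\sum_i V_iZ_i=(1-t)\bar Z\quad[\vartheta].
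\end{equation}
For fixed $N$, each level $t$ costs $O(n)$ operations (Megiddo, 1984; Zemel, 1984).

Fitted hyperplanes may cross, so $t\mapsto V_i(t)$ need not be nonincreasing. Carlier, Chernozhukov, De Bie and Galichon (2020), building on Carlier, Chernozhukov and Galichon (2016, 2017), impose this monotonicity and treat all levels together. Writing $V_i(t)=n\pi_i((t,1])$ with nonnegative measures $\pi_i$, they arrive at
\begin{align}
\max_{\pi\ge0}\ &\sum_i\int uY_i\,d\pi_i(u)\label{vqr}\\
\text{s.t. }\ &\pi_i([0,1])=1/n\quad[\psi_i]\notag\\
&\textstyle\sum_i Z_i\pi_i=\bar Z\mu_T\quad[\Theta(u)].\notag
\end{align}
Here $\mu_T$ is uniform on the grid\footnote{They use the points $t/T$. This shift only adds a constant to the objective.} $\{(t-\frac12)/T:1\le t\le T\}$, and $\mu_\infty$ is uniform on $[0,1]$. In other words, one maximizes $\E(UY)$ over the couplings of $U\sim\mu_T$ with the data for which $\E(X|U)=\E(X)$. This formulation makes sense for vector responses, and it defines vector quantile regression (VQR).

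Problem \eqref{vqr} is an optimal transport problem with one extra family of constraints, so one may hope to solve it as fast as a transport problem. For $N=0$ it is solved by sorting. A transport problem with arbitrary polynomially bounded data, with or without entropy, can be solved to high accuracy in time $(nT)^{1+o(1)}$ (Chen et al., 2022). For VQR, the methods in use are general linear programming and the entropic regularization introduced by Carlier et al.\ (2020). The latter is developed by Rosenberg et al.\ (2023), Carlier, Malamut and Sylvestre (2025) and Kato and Wang (2026a,b). Kato and Wang prove linear convergence of Sinkhorn-type iterations, with a rate that deteriorates exponentially as the regularization vanishes.

Two questions remain. Does \eqref{vqr} have any structure that makes it easier than a general linear program? And how far is it from classical quantile regression in a sample? The two agree in the population under quasi-specification, and they are close in the experiments of Carlier et al.\ (2020). On fine grids, however, sample regression quantiles cross even when the model is correct. This paper makes two contributions.

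(1) \emph{Without specification, \eqref{vqr} contains all of linear programming.} With one regressor, equal weights and $T=n/20$, every polytope is affinely isomorphic to the set of solutions for some sample, and an $m\times q$ system needs only $O(mq)$ observations (theorem \ref{one}). With two regressors, a sparse system with binary-encoded coefficients needs a sample of linear size, and one may take $T=\infty$ (theorem \ref{two}). Both reductions are stable under approximation. In particular, solving VQR or its entropic version to high accuracy in the time that suffices for optimal transport would solve all such sparse systems in almost quadratic time.

(2) \emph{Under quasi-specification, \eqref{vqr} is almost as easy as sorting.} Assume that the data are i.i.d., that $N$ is fixed and that the boundedness and smoothness conditions of definition \ref{qs} hold. With high probability, the solutions of \eqref{vqr} are exactly the classical rank scores up to $T$ of order $n/\log n$. On all finer grids, and for $T=\infty$, the fitted values and the coefficients stay within $O(\log n/n)$ of the classical ones (theorem \ref{close}). A solution of accuracy $\delta$ then costs $n\polylog(n/\delta)$ operations (theorem \ref{algo}).

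The first contribution follows the universality theorems of Itai (1978) and Ding, Kyng and Zhang (2022) for two-commodity flows, and of De Loera and Onn (2006) for three-way transportation. Those constructions are free to choose a network or an array of margins. Here the cost matrix has rank one, the marginals are uniform, and only a scatter plot can be chosen. Median regression is known to be as general as linear programming when the number of regressors is unbounded (Bloomfield and Steiger, 1983). For the second contribution, the closest work is that of Neocleous and Portnoy (2008), who show that regression quantiles do not cross on suitable grids; see also Portnoy (2012). The main new point is the treatment of finer grids, where the monotonicity constraint can bind.

Section 2 recalls duality. Section 3 treats the quasi-specified case and section 4 the case without specification. Section 5 draws the consequences for running times, regularization and vector responses. A probabilistic lemma is proved in the appendix.

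\section{Couplings and potentials}

A family $\pi=(\pi_i)$ satisfying the constraints of \eqref{vqr} is an \emph{admissible coupling}, and we also view it as a measure on pairs $(u,i)$. Equivalently, $\pi_i=p_i\mu_T$, where $u\mapsto p(u)$ has mean $(1/n,\dots,1/n)$ and takes its values in the polytope
\[
\Delta:=\Big\{p\in\R^n_+:\ \sum_ip_iZ_i=\bar Z\Big\}.
\]
Given a bounded measurable $\Theta:[0,1]\to\R^{1+N}$ and $\psi\in\R^n$, define the \emph{slack}
\[
S_i(u):=Z_i^\top\Theta(u)+\psi_i-uY_i .
\]
The pair $(\Theta,\psi)$ is \emph{feasible} if every $S_i$ is nonnegative $\mu_T$-a.e. For any admissible $\pi$,
\begin{equation}\label{gap}
\sum_i\int uY_i\,d\pi_i=M-\sum_i\int S_i\,d\pi_i,\qquad M:=\bar Z^\top\!\!\int\Theta\,d\mu_T+\frac1n\sum_i\psi_i .
\end{equation}
A feasible pair is \emph{optimal} if $M$ equals the value of \eqref{vqr}. The regression coefficients of VQR are the derivatives, or difference quotients, of an optimal $\Theta$.

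\begin{lem}\label{dual}
For every $T\le\infty$ there is an optimal pair such that, for each $u$, the vector $\Theta(u)$ solves the dual of the linear program $\max_{p\in\Delta}\sum_ip_i(uY_i-\psi_i)$.
\end{lem}

\begin{proof}
The maximum in \eqref{vqr} is attained by weak compactness. As a function of the prescribed mean of $p$, it is concave and finite on $\Delta$. It therefore has a supergradient $\psi$ at the relative interior point $(1/n,\dots,1/n)$. An optimal $p$ then maximizes $\int\sum_ip_i(u)(uY_i-\psi_i)\,d\mu_T$ among all $\Delta$-valued maps, so it solves the stated program for a.e.\ $u$. Take for $\Theta(u)$ a dual solution which is piecewise affine in $u$.
\end{proof}

Fix an optimal coupling and an optimal pair. After discarding a $\mu_T$-null set of levels, we have $S_i(u)\ge0$ and $p_i(u)S_i(u)=0$ for all $i$ and $u$. Put $\alpha(u):=\sum_ip_i(u)Y_i=\E(Y|U=u)$. Since
\[
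\sum_ip_i(v)S_i(u)=\sum_ip_i(v)\big(S_i(u)-S_i(v)\big)=\bar Z^\top(\Theta(u)-\Theta(v))-(u-v)\alpha(v),
\]
we obtain
\begin{equation}\label{mono}
\sum_ip_i(v)S_i(u)+\sum_ip_i(u)S_i(v)=(u-v)\big(\alpha(u)-\alpha(v)\big).
\end{equation}
In particular, $\alpha$ is nondecreasing.

\section{Quasi-specified quantile regression}

\subsection{A localization principle}

Suppose that the data are ranked by a family of non-crossing hyperplanes, and that mean independence can be achieved by moving each rank by at most $h$. The following deterministic result says that the optimal coupling also moves each rank by $O(h)$. The passage from a quadratic to a uniform bound is inspired by similar estimates in optimal transport (Bouchitt\'e, Jimenez and Rajesh, 2007; Goldman and Otto, 2020). These rest on exchanging two points, which mean independence does not allow, so we use \eqref{mono} instead.

\begin{prop}\label{local}
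Let $\Lambda\ge1$, $h\in(0,1]$ and $1/h\le T\le\infty$. Assume that $|Z_i|\le\Lambda$ and $Y_i=Z_i^\top\tilde\theta(R_i)$ with $R_i\in[0,1]$, where $\tilde\theta$ is $\Lambda$-Lipschitz on $[0,1]$ and $Z_i^\top\tilde\theta'\ge1/\Lambda$ a.e.\ for every $i$. Assume also that
\begin{itemize}
\item[(a)] some admissible coupling $\pi^0$ is concentrated on $\{|u-R_i|\le h\}$;
\item[(b)] $\frac1n\sum_{R_i\in I}|Z_i^\top\xi|\ge|I|\,|\xi|/\Lambda$ for every $\xi$ and every interval $I\subset[0,1]$ with $|I|\ge h$.
\end{itemize}
Then every optimal coupling is concentrated on $\{|u-R_i|\le Ch\}$, where $C$ depends only on $\Lambda$. Moreover, for every optimal pair, the function $w(u):=\Theta(u)-\int_0^u\tilde\theta$ has $\mu_T$-essential oscillation at most $Ch^2$ on each interval of length $h$.
\end{prop}

\begin{proof}
Let $\pi$ be optimal, let $D$ be the larger of $h$ and the $\pi$-essential supremum of $|u-R_i|$, and put $\kappa:=h/D$. We must bound $\kappa$ from below. Discard a null set of levels so that \eqref{mono} holds and $|u-R_i|\le D$ whenever $p_i(u)>0$. Oscillations are taken over the remaining levels. Every closed subinterval of $[0,1]$ of length $h$ contains such a level, and $\mu_T(I)\le|I|+h$ for every interval $I$.

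For suitable constants $\chi_i$ we have
\begin{equation}\label{split}
S_i(u)=c_i(u)+Z_i^\top w(u)-\chi_i,\qquad c_i(u):=\int_{R_i}^uZ_i^\top\big(\tilde\theta(v)-\tilde\theta(R_i)\big)\,dv,
\end{equation}
and $(u-R_i)^2/(2\Lambda)\le c_i(u)\le\Lambda^2(u-R_i)^2$. Since $|\alpha(u)-\bar Z^\top\tilde\theta(u)|\le\Lambda^2D$, we also have
\begin{equation}\label{oscalpha}
\osc_I\alpha\le C(|I|+D)\quad\text{for every interval }I.
\end{equation}

\emph{Step 1: the oscillation of $w$.} Let $I\subset[0,1]$ be a closed interval of length $\ell\ge h$, and let $I^+$ be its closed $\ell$-neighborhood. Call $I$ \emph{good} if
\[
\pi\{R_i\in I,\ |u-R_i|>\ell\}\le\ell/(2\Lambda^2).
\]
In that case (b) gives $\sum_{R_i\in I}|Z_i^\top\xi|\,\pi_i(I^+)\ge\ell|\xi|/(2\Lambda)$. Take $\xi=w(u)-w(u')$ for two levels $u,u'\in I$. By \eqref{split}, $|Z_i^\top\xi|\le S_i(u)+S_i(u')+C\ell^2$ when $R_i\in I$. By \eqref{mono},
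\[
\sum_iS_i(u)\pi_i(I^+)=\int_{I^+}\sum_ip_i(v)S_i(u)\,d\mu_T(v)\le C\ell^2\osc_{I^+}\alpha,
\]
and the same holds for $u'$. Therefore
\begin{equation}\label{oscw}
\osc_Iw\le C\ell\,(\ell+\osc_{I^+}\alpha)\quad\text{if $I$ is good.}
\end{equation}
All intervals of length $\min(1,6D)$ are good. With \eqref{oscalpha}, this gives
\begin{equation}\label{rough}
\osc_Iw\le CD^2\quad\text{whenever }|I|\le6D .
\end{equation}
So the second assertion of the proposition will follow from the first.

\emph{Step 2: the quadratic displacement is small.} Fix $u_0\in[0,1]$. For $L\ge1$, put
\[
B_L:=[u_0-LD,u_0+LD]\cap[0,1],\qquad e(L):=D^{-3}\sum_i\int_{B_L}(u-R_i)^2\,d\pi_i .
\]
Clearly $e(L)\le3L$. Let $\eta$ be a cutoff with values in $[0,1]$, equal to $1$ on $B_L$ and to $0$ outside $B_{2L}$, with $|\eta'|\le1/(LD)$. We have $\sum_i\int\eta S_i\,d(\pi_i-\pi_i^0)\le0$. When \eqref{split} is substituted, the term in $w$ vanishes because both couplings are admissible. With $F_i(t):=(\pi_i-\pi_i^0)((t,1])$, an integration by parts gives
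\begin{equation}\label{energy}
\sum_i\int\eta c_i\,d\pi_i\le CLDh^2+\int_0^1\eta'(t)\sum_i\chi_iF_i(t)\,dt .
\end{equation}

Fix $t$ and a level $\tilde t$ within $h$ of it. If $F_i(t)\ne0$, then $|R_i-t|\le D$. Evaluating \eqref{split} at a level where $p_i>0$ and using \eqref{rough}, we get $|\chi_i-Z_i^\top w(\tilde t)|\le CD^2$ for such $i$. As $\sum_iZ_iF_i(t)=0$, it follows that $|\sum_i\chi_iF_i(t)|\le CD^2\sum_i|F_i(t)|$. Next, $|F_i(t)|$ is at most the mass given by $\pi_i+\pi_i^0$ to those $u$ for which $t$ lies between $u$ and $R_i$. By the Cauchy--Schwarz inequality,
\[
\int_{B_{2L}}\sum_i|F_i|\,dt\le\sum_i\int_{B_{3L}}|u-R_i|\,d(\pi_i+\pi_i^0)\le CD^2\sqrt{Le(3L)}+CLDh .
\]
Inserting these bounds in \eqref{energy} yields
\[
e(L)\le C\Big(\kappa+\sqrt{e(3L)/L}\Big)\qquad\text{for }1\le L\le3/\kappa .
\]
The choice $L=3/\kappa$ gives $e(3/\kappa)\le C$. The choice $L=1/\kappa$ then gives $e(1/\kappa)\le C\sqrt\kappa$.

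\emph{Step 3: conclusion.} Suppose that $\kappa$ is smaller than a suitable constant depending on $\Lambda$. Choose $u_0$ and $i_0$ with $p_{i_0}(u_0)>0$ and $|u_0-R_{i_0}|\ge D/2$, and put $\ell:=\kappa^{1/8}D\ge2h$. Every interval $I\subset B_2$ of length $\ell$ is good, because
\[
\pi\{R_i\in I,\ |u-R_i|>\ell\}\le e(3)D^3/\ell^2\le C\kappa^{1/8}\ell .
\]
Cover $B_2$ by $O(D/\ell)$ such intervals, so that consecutive ones overlap on a length at least $\ell/2$ and the sets $I^+$ have bounded overlap. Since $\alpha$ is monotone, its oscillations on the sets $I^+$ add up to at most $C\osc_{B_3}\alpha\le CD$. Summing \eqref{oscw}, we find $\osc_{B_2}w\le C\ell D$. Finally, let $v\in B_2$ be a level within $h$ of $R_{i_0}$. From $0=S_{i_0}(u_0)\le S_{i_0}(v)$ we get
\[
\frac{D^2}{8\Lambda}\le c_{i_0}(u_0)\le c_{i_0}(v)+C\ell D\le C\kappa^{1/8}D^2,
\]
which is impossible for small $\kappa$.
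\end{proof}

\subsection{Comparison with classical quantile regression}

We use a quantitative form of the quasi-specification of Carlier et al.\ (2020).

\begin{defi}\label{qs}
The law of $(X,Y)$ is \emph{regularly quasi-specified} if $Z=(1,X)$ is bounded, $\E(ZZ^\top)$ is nonsingular and $Y=Z^\top\theta(U)$, where
\begin{itemize}
\item $\theta\in C^1([0,1],\R^{1+N})$, and $z^\top\theta'(t)>0$ for all $t\in[0,1]$ and all $z$ in the support of $Z$;
\item $U$ is uniform on $[0,1]$ and $\E(X|U)=\E(X)$;
\item $U$ has conditional densities $g(\cdot|x)$ on $[0,1]$ which lie between two positive constants and have a common modulus of continuity.
\end{itemize}
\end{defi}

The specified case corresponds to $g=1$.

\begin{thm}\label{close}
Let the observations be i.i.d.\ with a regularly quasi-specified law. There are constants $C_1,C_2,n_0$, depending on this law, with the following property. Put $h:=C_1\log n/n$, and let $[u]$ be the point of $[h,1-h]$ closest to $u$. For $n\ge n_0$, with probability at least $1-n^{-2}$, the following holds for all $T$ and all choices of solutions $\hat\theta(t)$ of \eqref{kb}.
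\begin{itemize}
\item[(i)] If $T\le1/h$, an admissible coupling is optimal if and only if, for each $0<k<T$, the vector $V(k/T)$ solves \eqref{scores} at level $k/T$.
\item[(ii)] If $1/h<T\le\infty$, every optimal coupling $\pi$ satisfies
\[
|Y_i-Z_i^\top\hat\theta([u])|\le C_2h\qquad\text{for $\pi$-a.e. }(u,i),
\]
and every optimal pair satisfies, for $\mu_T$-a.e.\ $u,v$ with $h\le v-u\le2h$,
\[
\Big|\frac{\Theta(v)-\Theta(u)}{v-u}-\hat\theta([u])\Big|\le C_2h .
\]
\end{itemize}
\end{thm}

\begin{proof}
We work on the event of lemma \ref{incr} below. Subdividing intervals shows that $Z_i^\top\hat\theta(t)<Z_i^\top\hat\theta(t')$ for all $i$ whenever $t,t'\in[h,1-h]$ and $t'-t\ge h$. Let $\hat V(t)$ be any solution of \eqref{scores}, with $\hat V(0)=1$ and $\hat V(1)=0$. Complementary slackness gives
\begin{equation}\label{cs}
\one_{\{Y_i>Z_i^\top\hat\theta(t)\}}\le\hat V_i(t)\le\one_{\{Y_i\ge Z_i^\top\hat\theta(t)\}},
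\end{equation}
so that $\hat V(t')\le\hat V(t)$. Consider knots $0=t_0<\dots<t_K=1$, at least $h$ apart, which are multiples of $1/T$ if $T<\infty$. Then
\[
\pi_i^0:=\sum_{k=1}^K\frac{\hat V_i(t_{k-1})-\hat V_i(t_k)}{n(t_k-t_{k-1})}\ \mu_T|_{(t_{k-1},t_k)}
\]
is an admissible coupling.

In case (i), take $t_k=k/T$. Up to a constant, the objective of \eqref{vqr} is $\frac1{nT}\sum_{k,i}V_i(k/T)Y_i$, and each $V(k/T)$ is feasible in \eqref{scores}. The coupling $\pi^0$ maximizes the terms for all $k$ at once, which proves (i).

In case (ii), choose knots with spacings in $[h,4h]$. Let $\tilde\theta$ be the piecewise affine interpolation of the $\hat\theta(t_k)$, with $\tilde\theta(0)=\theta(0)$ and $\tilde\theta(1)=\theta(1)$. By \eqref{incr1}, $\tilde\theta$ is Lipschitz and $Z_i^\top\tilde\theta'$ is bounded below, so we may define $R_i$ by $Y_i=Z_i^\top\tilde\theta(R_i)$. By \eqref{cs}, $\pi_i^0$ charges $(t_{k-1},t_k)$ only if $R_i\in[t_{k-1},t_k]$. An interval of length at least $12h$ has at least a third of its length covered by complete intervals between knots, to which \eqref{incr2} applies. Proposition \ref{local} therefore holds with $12h$ in place of $h$. Lastly, there is a knot at distance between $h$ and $5h$ from $[u]$, so \eqref{incr1} gives $|\hat\theta([u])-\tilde\theta(u)|\le Ch$. Both estimates follow.
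\end{proof}

The probabilistic input to this proof is the next lemma, whose proof is in the appendix.

\begin{lem}\label{incr}
Under the assumptions of theorem \ref{close}, put $\hat\theta(0):=\theta(0)$ and $\hat\theta(1):=\theta(1)$. If $C_1$ is large enough, there are $c,C>0$ such that, for large $n$, with probability at least $1-n^{-2}$,
\begin{gather}
|\hat\theta(t')-\hat\theta(t)|\le Ch,\qquad\min_iZ_i^\top(\hat\theta(t')-\hat\theta(t))\ge ch,\label{incr1}\\
\frac1n\sum_i|Z_i^\top\xi|\,\one_{\{Z_i^\top\hat\theta(t)<Y_i\le Z_i^\top\hat\theta(t')\}}\ge ch|\xi|\label{incr2}
\end{gather}
for all $\xi$, all $t,t'\in\{0\}\cup[h,1-h]\cup\{1\}$ with $h\le t'-t\le4h$, and all choices of solutions.
\end{lem}

Since $\sqrt n\,h\to0$, every limit theorem for $\sqrt n(\hat\theta-\theta)$ in the uniform norm on a compact subinterval of $(0,1)$ also holds for the VQR coefficients in (ii).

\section{Quantile regression without specification}

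We now allow arbitrary samples. For $A\in[-1,1]^{m\times q}$, let
\[
Q(A):=\Big\{z\in\R^q_+:\ \sum_jz_j=1,\ Az=0\Big\}.
\]
Finding a point of $Q(A)$ is a standard normal form of linear programming; compare Karmarkar (1984). Every polytope is affinely isomorphic to some $Q(A)$. Indeed, the slacks of its facet inequalities embed it as an affine section of an orthant, and by boundedness some positive combination of these slacks is constant.

\subsection{Links and ballast}

Both constructions choose the potential first and the data afterwards. Cut $[0,1]$ into $K$ equal open \emph{blocks}, where $K$ divides $T$ or $T=\infty$. We shall build a sample and a feasible pair for which, on the support of $\mu_T$, each slack $S_i$ vanishes on one or two blocks and is positive on the others.

An observation whose slack vanishes on one block is called \emph{ballast} for that block. The other observations come in pairs of identical copies. Such a pair is a \emph{link} $e$, with regressor $x_e$, and its two blocks are its tail and its head. The \emph{reference assignment} sends ballast to its block and one copy of each link to each end. For some links, called \emph{one-sided}, it sends both copies to the tail instead. We arrange that each block receives exactly $n/K$ observations. The \emph{excess} $d_k$ is the sum of $X_i-\bar X$ over the observations sent to block $k$.

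By \eqref{gap}, the value of \eqref{vqr} is at most $M$, and an admissible coupling has value $M$ exactly when it is concentrated where the slack vanishes. For such a coupling, let $f_e$ be the mass of link $e$ moved from tail to head, relative to the reference assignment and in units of $1/n$. Then $f_e\in[0,2]$ for one-sided links, $f_e\in[-1,1]$ for the others, and
\begin{equation}\label{flow}
\sum_{e\text{ out of }k}f_e\,(1,x_e)-\sum_{e\text{ into }k}f_e\,(1,x_e)=(0,d_k)\qquad\text{for every block }k.
\end{equation}
Conversely, any such \emph{flow} gives an admissible coupling of value $M$, by spreading masses uniformly within blocks.

\subsection{One regressor}

\begin{thm}\label{one}
Let $A\in[-1,1]^{m\times q}$, $T:=3(m+2)(q+2)$ and $n:=20T$. In $O(mq)$ arithmetic operations one can construct $n$ observations in $\R\times\R$ and a number $M$ with the following properties. The value of \eqref{vqr} is at most $M$. The admissible couplings of value $M$, viewed as laws of $(U,X,Y)$, form a set affinely isomorphic to $Q(A)$. In particular, if $Q(A)$ is nonempty, it is isomorphic to the set of solutions.
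\end{thm}

The proof uses a periodic family of lines $y=\tau+b'(\tau)x$, which cross alternately to the right and to the left of the mean of $X$. They are the characteristics of Burgers' equation, with shocks at integer heights. The shock at height $k$ will enforce the $k$-th equation.

\begin{proof}
\emph{The potential.} Take $K=T$, so that blocks are grid points. Put $L:=3(q+2)$, and use the variables $\tau:=(m+2)u$ and $y:=Y/(m+2)$. The levels are then the odd multiples of $1/(2L)$ in $(0,m+2)$. Let $b$ be the even, $2$-periodic function with $b(\tau)=-\tau^2/2+\tau^3/3$ on $[0,1]$. It satisfies
\[
|b'|\le\tfrac14,\qquad|b''|\le1,\qquad b(1+\tau)=-\tfrac16-b(\tau).
\]
Take $\Theta=(\tau^2/2,b(\tau))$, and choose each $\psi_i$ so that the minimum of $S_i$ on the grid is zero. The slack of $(x,y)$ then vanishes at the grid minimizers of $\Phi_x(\tau)-\tau y$, where $\Phi_x(\tau):=\tau^2/2+xb(\tau)$.

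If $|x|\le1/2$, then $\Phi_x''\ge1/2$. The choice $y=\Phi_x'(\tau)$ gives ballast for the level $\tau$, and the slope of a chord gives a link between two adjacent levels.

Next, let $1\le k\le m+1$ be an integer. Let $\sigma\in(\frac13,\frac23)$ be within $1/(10L)$ of a level $\sigma^*$, and take
\begin{equation}\label{turn}
x=\frac{(-1)^k}{1-\sigma},\qquad y=k .
\end{equation}
Up to a constant, $\Phi_x(\tau)-\tau y=g(|\tau-k|)$, where $g(v):=v^2/2+b(v)/(1-\sigma)$. We have $g'\ge1/4$ on $[1,\infty)$, and
\[
g(v)-g(\sigma)=(v-\sigma)^2\,\frac{2v+\sigma}{6(1-\sigma)}\qquad\text{for }v\in[0,1].
\]
The last factor lies in $[\frac1{12},\frac43]$, and the levels other than $\sigma^*$ are at distance at least $9/(10L)$ from $\sigma$. Hence \eqref{turn} is a link between $k-\sigma^*$ and $k+\sigma^*$. For all the observations just described, nonzero slacks are at least $1/(20L^2)$.

\emph{The sample.} For $1\le k\le m+1$ and $0\le j\le q$, put $B_{kj}:=1+A_{kj}/(10q)$, where $A$ is extended by zero to row $m+1$ and column $0$. With the convention $z_0=-1$,
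\begin{equation}\label{Bz}
z\in Q(A)\iff z_1,\dots,z_q\ge0\ \text{ and }\ \sum_{j=0}^qB_{kj}z_j=0\ \text{ for all }k.
\end{equation}
For $0\le j\le q+1$, put
\[
a_j:=\frac13+\frac{j+1/2}{L},\qquad a_{kj}:=a_0+\frac1L\sum_{l<j}B_{kl}.
\]
Each $a_j$ is a level in $(\frac13,\frac23)$, and $|a_{kj}-a_j|\le1/(10L)$. For $0\le r\le m+1$, \emph{row} $r$ consists of the levels $v_{rj}:=r+a_j$ if $r$ is even, and $v_{rj}:=r+1-a_j$ if $r$ is odd. We use four kinds of links.
\begin{itemize}
\item \emph{Turns} go from $v_{k-1,j}$ to $v_{kj}$. They are given by \eqref{turn}, with $\sigma=a_{kj}$ for even $k$ and $\sigma=1-a_{kj}$ for odd $k$. Their regressors satisfy $1<|x_{kj}|<3$ and, for both parities,
\begin{equation}\label{recip}
\frac1{x_{kj}}-\frac1{x_{k,j+1}}=\frac{B_{kj}}L .
\end{equation}
\item \emph{Rails} go from $v_{rj}$ to $v_{r,j+1}$, for all $r$ and $0\le j\le q$. They have $x=0$.
\item \emph{Inlets} go from $v_{0j}$ to $v_{0,j+1}$, for $1\le j\le q$. They have $x=1/2$ and are one-sided.
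\item \emph{Outlets} go from $v_{m+1,j}$ to $v_{m+1,j+1}$, for $0\le j\le q$. They have $x=1/2$.
\end{itemize}
The reference assignment sends at most $5$ link observations to each level, and the sum of their regressors is at most $6$ in absolute value. Put $\rho:=1/5$. Complete each level to $20$ observations with identical ballast, chosen so that the regressors add up to $\rho/2$ at $v_{00}$, to $-\rho/2$ at $v_{01}$, and to $0$ at every other level. There are at least $15$ ballast observations per level, so they satisfy $|x|\le1/2$. We have $\bar X=0$, so these sums are the excesses.

\emph{The flows.} Write $\rho z_j\ge0$ for the flow on the $j$-th inlet and $f_{kj}$ for the flows on the turns. Put $z_0=-1$ and $z_{-1}=z_{q+1}=0$. Rails do not appear in the second component of \eqref{flow}. In rows $0,\dots,m$, this component is equivalent to
\begin{equation}\label{moment}
x_{kj}f_{kj}=\frac\rho2(z_{j-1}-z_j)\qquad\text{for all }k,j.
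\end{equation}
In the last row, it then says that the $j$-th outlet carries $-\rho z_j$.

The rails of a row form a path. The first component of \eqref{flow} can therefore be solved for the rail flows if and only if the net flow into each row is zero, and the solution is then unique. This condition reads $\sum_jf_{kj}=0$ for all $k$. By \eqref{moment}, \eqref{recip} and a summation by parts,
\[
\sum_{j=0}^{q+1}f_{kj}=-\frac\rho{2L}\sum_{j=0}^qB_{kj}z_j .
\]
In view of \eqref{Bz}, the solutions of \eqref{flow} with nonnegative inlet flows are in affine bijection with $Q(A)$.

The remaining bounds on the flows hold automatically. Indeed, $\sum_{j=0}^q|z_j|=2$, so $\sum_j|f_{kj}|\le2\rho$ for each $k$. Inlets and outlets carry at most $\rho$, and so rails carry at most $5\rho=1$.
\end{proof}

\subsection{Two regressors and continuous ranks}

A second regressor allows us to preserve sparsity and to dispense with the grid. For $T=\infty$, an optimal coupling can be rearranged on any interval where $\E(Y|U)$ is constant. We therefore record a coupling through the law of $(\E(Y|U),X,Y)$.

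\begin{thm}\label{two}
Let the entries of $A\in[-1,1]^{m\times q}$ be multiples of $2^{-\beta}$, with $\beta\ge1$, and put $s:=m+q+\beta\,\#\{(k,j):A_{kj}\ne0\}$. In $O(s)$ arithmetic operations one can construct $n=10K=O(s)$ observations in $\R^2\times\R$ and a number $M$ with the following properties, both for $T=\infty$ and for every multiple $T$ of $K$. The value of \eqref{vqr} is at most $M$. The laws of $(\E(Y|U),X,Y)$ under the admissible couplings of value $M$ form a set affinely isomorphic to $Q(A)$.
\end{thm}

The potential below comes from Gale's (1963) description of cyclic polytopes. The resulting flow equations are of the type studied by Kalai (1985).

\begin{proof}
\emph{A normal form.} As in Itai (1978) and De Loera and Onn (2006), we first remove the coefficients by binary expansion. Compute each $|A_{kj}|z_j$ by Horner's scheme, expressing a halving by $w=w'+w''$ and $w'=w''$. Add up the positive and the negative terms of each row separately, and equate the two sums. Equate $\sum_jz_j$ to a variable $w_0$. This gives $O(s)$ homogeneous equations in nonnegative variables, each with at most three terms and with coefficients $\pm1$. The solutions with $w_0=1$ are in affine bijection with $Q(A)$, and their coordinates are at most $2$. Finally, replace each variable by a chain of equal copies, one per occurrence, and multiply the equations between copies by $9$. Each variable now has at most one coefficient $\pm1$, at most two coefficients $\pm9$, and no others. We keep the names $w_0$ and $z_j$ for the first copies.

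\emph{The potential.} Use the variables $\tau:=Ku$ and $y:=Y/K$, so that block $k$ is $(k-1,k)$. Let $\Theta$ be the piecewise affine interpolation of $(\tau^4,\tau^3,\tau^2)$ at the integers, and put $\Phi_x(\tau):=\tau^4+x_1\tau^3+x_2\tau^2$. If $x_1,x_2\ge0$, then $\Phi_x$ is strictly convex on $[0,K]$, and $y=\Phi_x(k)-\Phi_x(k-1)$ gives ballast for block $k$. If $|k-l|\ge3$, the identity
\[
\Phi_x(\tau)-\tau y+\psi=(\tau-k+1)(\tau-k)(\tau-l+1)(\tau-l)
\]
defines a link between blocks $k$ and $l$, since the right side is positive at all integers other than its roots. Its regressors are
\begin{equation}\label{xkl}
x_1=2-2k-2l,\qquad x_2=k(k-1)+l(l-1)+(2k-1)(2l-1).
\end{equation}

Block $3a-1$ will be called \emph{site} $a$, for $1\le a\le2H$, and $K:=6H$. All links go from a left site ($a\le H$) to a right site ($a>H$), so a flow is a matrix $F$. For fixed $k$, the functions $1,x_1,x_2$ of $l$ have degrees $0,1,2$, and symmetrically. The homogeneous version of \eqref{flow} therefore says:
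\begin{equation}\label{quad}
\text{each row and each column of $F$ is orthogonal to all polynomials of degree $\le2$.}
\end{equation}
In particular, a row or column with at most three nonzero entries is zero.

\emph{Cells.} A \emph{cell} consists of four left sites and four right sites, together with a matrix $\lambda\otimes\lambda'$. Here $\lambda$ and $\lambda'$ are nonzero multiples of the third divided differences on the two quadruples. This matrix satisfies \eqref{quad}, and its sixteen entries are nonzero. For $1\le p\le P$, \emph{port} $p$ is the pair of sites $(20p,H+20p)$. Here $P=O(s)$ is the number of ports needed below, and $H:=20(P+1)$. We use two kinds of cells.
\begin{itemize}
\item Each \emph{variable} has a cell made of four consecutive ports of its own, with $\lambda=\lambda'=(1,-3,3,-1)$. Its entries at these ports are $1,9,9,1$.
\item A \emph{wire} from port $p$ to port $p'$, with offset $o\in\{2,4,6,8,10\}$, has the left sites $(20p,20p',20p+o,20p+o+1)$ and the right sites $H+(20p,20p',20p'-o,20p'-o-1)$. The right quadruple is a mirror image of the left one, with the first two sites exchanged. So $\lambda'$ is proportional to $(\lambda_2,\lambda_1,\lambda_3,\lambda_4)$, and we can normalize the matrix to have the entry $1$ at both ports. Its other entries are $K^{O(1)}$ in absolute value.
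\end{itemize}
Give each equation a port. For each occurrence of a variable in an equation, use the first port of the variable if the coefficient is $\pm1$, and a still unused one of its second and third ports if it is $\pm9$. Join it to the port of the equation by a path of wires through new \emph{intermediate} ports. The path has two wires if the coefficient is positive and three if it is negative. A port meets at most three wires, so offsets can be chosen greedily to differ on wires that meet. The fourth left and right sites of every cell, and the third ones of every wire, then belong to no other cell.

We claim that a matrix $F$ which satisfies \eqref{quad} and is supported on the cells is a unique linear combination of the cell matrices. Subtract the unique combination that cancels the $(4,4)$ entry of every cell. The rows and columns of the fourth sites now have at most three nonzero entries, so they vanish. The same then holds for the third sites of the wires. Each site of an intermediate port is left with three possible partners, one in its own port and one in each adjacent port, so these rows and columns vanish too. Every wire has an intermediate port. Hence only the $3\times3$ corners of the variable cells and the ports of the equations remain, and they vanish for the same reason. This proves the claim.

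\emph{The sample.} Put a link on each of the sixteen pairs of each cell, except at the ports that meet a wire and at the fourth port of $w_0$. The links at the fourth ports of the other variables are one-sided. Let $\rho:=K^{-C}$, where $C$ is a large absolute constant. Let $F^0$ be the matrix supported on the cell of $w_0$ with entries $\rho$ at $(4,4)$ and $(2,1)$, entries $-\rho$ at $(4,1)$ and $(2,4)$, and zero elsewhere. Its row and column sums are zero. We can therefore define $d_k$ so that \eqref{flow} for $f$ is equivalent to \eqref{quad} for $F:=f+F^0$. Then $\sum_kd_k=0$ and $|d_k|\le1$.

Each block receives at most $9$ link observations, and these satisfy $x_1\le0$ and $x_2\le6K^2$ by \eqref{xkl}. Complete block $k$ to $10$ observations with identical ballast, so that the regressors add up to $10(1,6K^2)+d_k$. The ballast then has $x_1,x_2\ge0$, as required, and $\bar X=(1,6K^2)$.

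\emph{The flows.} By the claim, $F$ is a combination of cell matrices. Denote by $\rho w$ the coefficient of the cell of a variable $w$. The missing link at the fourth port of $w_0$ forces $w_0=1$. At every port that meets a wire, the entry of $F$ must vanish. So along a path that starts at a port with entry $c\in\{1,9\}$, the successive wires have coefficients $-c\rho w$, $c\rho w$ and, if there is a third one, $-c\rho w$. The condition at the port of an equation is thus exactly that equation. The one-sided links impose $w\ge0$, and the other bounds on $f$ hold by the choice of $\rho$. Hence the flows are in affine bijection with $Q(A)$.

Finally, under a coupling of value $M$, the conditional mean of $y$ on block $k$ is $\Phi_{\bar X}(k)-\Phi_{\bar X}(k-1)$. This is strictly increasing in $k$, so flows are in affine bijection with the laws of $(\E(Y|U),X,Y)$.
\end{proof}

For continuous ranks, the second regressor cannot be removed from this statement.

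\begin{prop}
If $N=1$ and $T=\infty$, all optimal couplings give the same law of $(\E(Y|U),X,Y)$.
\end{prop}

\begin{proof}
Merge identical observations into weighted atoms, which does not affect lemma \ref{dual}. The function $u\mapsto\max_{p\in\Delta}\sum_ip_i(uY_i-\psi_i)$ is convex and piecewise affine, with distinct slopes $\alpha_k$ on open intervals $I_k$. On $I_k$, the maximizers form a fixed face $\Delta_k$ of $\Delta$, and every optimal coupling has $\E(Y|U)=\alpha_k$. Let $E_k$ be the union of the supports of the elements of $\Delta_k$. The sums $\sum_ip_iY_i$ and $\sum_ip_i\psi_i$ are constant on $\Delta_k$, so $Y_i$ and $\psi_i$ are affine functions of $X_i$ on $E_k$.

Suppose that $i\in E_k\cap E_l$, and that $X_i$ is neither the smallest nor the largest regressor in $E_k$. For $u\in I_l$, the slack is a nonnegative affine function of the regressor on $E_k$, and it vanishes at $X_i$. It therefore vanishes on $E_k$. This gives $\Delta_k\subset\Delta_l$, and so $k=l$. Thus all atoms of $E_k$, except possibly the two extreme ones, send their whole mass to $I_k$. The two constraints integrated over $I_k$ then determine the masses sent by the extreme atoms.
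\end{proof}

\section{Running times, regularization, vector responses}

For $\delta\in(0,1)$, a \emph{$\delta$-solution} of \eqref{vqr} is a family $\pi\ge0$ whose objective is at least the optimal value minus $\delta$, and which satisfies
\[
\sum_i\Big|\pi_i([0,1])-\frac1n\Big|+\Big\|\sum_iZ_i\pi_i-\bar Z\mu_T\Big\|_{TV}\le\delta .
\]
It is returned as a list of step functions $p_i=d\pi_i/d\mu_T$. We count arithmetic operations on real numbers, including comparisons and integer parts.

\subsection{A nearly linear algorithm under quasi-specification}

We use theorem 1.3 of Dong, Lee and Ye (2021). Consider the minimization of $c^\top x$ subject to $Ax=b$ and $x\in\prod_jK_j$, in $\nu$ variables. Here $A$ has full row rank, and the $K_j$ are convex sets of bounded dimension with constant-time membership tests. Assume that the product has diameter $R$ and contains a ball of radius $r$ around a given solution of $Ax=b$. Join two equations when they involve a common block of variables, and suppose that a tree decomposition of width $\omega$ of this graph is given. Then a feasible point within $\epsilon|c|R$ of the optimal value can be found in expected time $\nu\omega^2\polylog(\nu R/(r\epsilon))$.

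\begin{thm}\label{algo}
Under the assumptions and on the event of theorem \ref{close}, for every $T\le\infty$, a randomized algorithm computes a $\delta$-solution of \eqref{vqr} in an expected $n\polylog(n/\delta)$ operations. The algorithm and the bound use constants that depend on $N$ and on the law of the data. For $T\le1/h$, an exact solution is obtained in $O(n\log n)$ operations.
\end{thm}

\begin{proof}
We first compute $\hat\theta$ at the interior knots of the proof of theorem \ref{close}, by bisection. This is a form of the preprocessing of Portnoy and Koenker (1997) and Chernozhukov, Fern\'andez-Val and Melly (2022). Suppose that $t_k$ lies between two knots already treated, the knots $0$ and $1$ being treated from the start. At every design point, each solution at $t_k$ lies strictly between their hyperplanes. For the observations outside the slab between these hyperplanes, we may replace $(Y_i-Z_i^\top\vartheta)^+$ by the appropriate affine branch. This does not change the convex function \eqref{kb} near its set of minimizers, and so it does not change that set. The affine terms are summed along the recursion. The reduced problem is solved in time linear in the number of observations in the slab (Megiddo, 1984; Zemel, 1984). The total cost is $O(n\log n)$.

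Almost surely, each hyperplane contains at most $N+1$ observations. The rank scores are then found from \eqref{cs} and a system of bounded size at each knot. This settles the case $T\le1/h$.

Let $T>1/h$. Each slab between consecutive knots contains $O(\log n)$ observations, because $\pi^0$ sends all of them to an interval of length $O(h)$. By proposition \ref{local}, an optimal $p(u)$ is supported on a bounded number of consecutive slabs. It is therefore a convex combination of vertices of $\Delta$ with such a support. A vertex has at most $N+1$ nonzero coordinates, so we can list all these vertices $e^1,\dots,e^J$, with $J=O(n\log^Nn)$. Order them so that $\alpha_j:=\sum_ie_i^jY_i$ is nondecreasing.

Given the total weights $\lambda_j$ of the vertices, the best way to distribute them over the levels is the monotone one. Let $\Psi$ be the primitive, vanishing at $0$, of the quantile function of $\mu_T$. It is convex and takes values in $[0,\frac12]$. The monotone arrangement has value $\sum_j\alpha_j(\Psi(W_j)-\Psi(W_{j-1}))$, where $W_j:=\sum_{l\le j}\lambda_l$. After a summation by parts, \eqref{vqr} becomes
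\begin{align*}
\min\ &\sum_{j<J}(\alpha_{j+1}-\alpha_j)r_j\\
\text{s.t. }\ &\lambda_j\in[0,1],\quad W_j\in[0,1],\quad\Psi(W_j)\le r_j\le1,\\
&W_j-W_{j-1}=\lambda_j\ \ (W_0=0),\qquad\textstyle\sum_j\lambda_je_i^j=1/n .
\end{align*}
If $e_i^j>0$, then $\alpha_j=\bar Z^\top\tilde\theta(R_i)+O(h)$, and the slope of $\bar Z^\top\tilde\theta$ is bounded below. The vertices involving a given observation thus have indices in a range of length $O(\log^{N+1}n)$. Place the equation of each observation just after that of the first vertex involving it. The graph of the equations then has bandwidth $O(\log^{N+1}n)$, which gives a tree decomposition of that width.

Finally, add to the equation of each observation the difference of two new variables in $[0,2]$, each with price $C/\delta$ in the objective. The system now has full row rank. The values $\lambda_j=1/(2J)$ and $r_j=3/4$ extend to a solution at distance at least $c/J$ from the boundary. The theorem quoted above gives a solution of accuracy $\delta/C$ in the stated time. Since $Y$ is bounded, the new variables add up to at most a small multiple of $\delta$ when $C$ is large, and hence so does $1-W_J$. Assigning $e^j$ to the part of $\mu_T$ between the quantiles $W_{j-1}$ and $W_j$ yields a $\delta$-solution.
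\end{proof}

\subsection{Approximate solutions without specification}

\begin{coro}\label{approx}
In theorems \ref{one} and \ref{two}, assume that $Q(A)$ is nonempty. From any $\delta$-solution one can read a vector $z\ge0$ with
\[
\Big|\sum_jz_j-1\Big|+\|Az\|_\infty\le n^C\sqrt\delta,
\]
where $C$ is an absolute constant. Consequently, let $a\ge1$, and suppose that $\delta$-solutions can be computed in $n^a\polylog(n/\delta)$ operations for all samples in $[-1,1]^{N+1}$ and all $T\le n$. Then a point satisfying the constraints of $Q(A)$ to accuracy $\epsilon$ can be found in
\[
(mq)^a\polylog(mq/\epsilon)\ \text{ operations if }N=1,\qquad s^a\polylog(s/\epsilon)\ \text{ operations if }N=2 .
\]
For $N=2$, an algorithm for $T=\infty$ has the same consequence.
\end{coro}

\begin{proof}
The data and the potentials are bounded by $n^{O(1)}$, and the optimal value is $M$. The computation giving \eqref{gap} shows that a $\delta$-solution has $\sum_i\int S_i\,d\pi_i\le n^{O(1)}\delta$. The levels within $\sqrt\delta$ of an endpoint of a block carry a mass $O(K\sqrt\delta)$. At the other levels, a nonzero slack is at least $n^{-O(1)}\sqrt\delta$. So a mass at most $n^{O(1)}\sqrt\delta$ lies where the slack is positive.

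Define $f_e$ from the mass at the head of $e$. Then \eqref{flow} holds up to $n^{O(1)}\sqrt\delta$, and one-sided links have $f_e\ge0$. Define $\rho z_j$ as the flow on the corresponding one-sided link. In theorem \ref{one}, the equations of $Q(A)$ were obtained by adding polynomially many of the equations \eqref{flow}, with polynomially bounded coefficients. In theorem \ref{two}, they were obtained by four rounds of inversions of Vandermonde matrices of size at most $3$, with distinct integer nodes at most $K$, followed by such additions. In both cases, errors grow by a factor $n^{O(1)}$. Rescaling the data to $[-1,1]^{N+1}$ changes $\delta$ by another such factor.
\end{proof}

\emph{Regularization.} The entropy of a coupling lies in $[0,\log(nT)]$. The solution of regularized VQR with parameter $\varepsilon$ is therefore an $\varepsilon\log(nT)$-solution of \eqref{vqr}. Suppose that, for $N=2$, either problem could be solved in time $(nT)^{1+o(1)}$ for polynomially small $\varepsilon$ and $\delta$, as is the case for optimal transport. Then every feasible system as in theorem \ref{two} could be solved to polynomially small error in time $s^{2+o(1)}$. We know of no such algorithm. Even for polynomially conditioned sparse linear equations, a nearly quadratic bound on bit operations is recent (Kelner, 2026). Corollary \ref{approx} is a reduction, and gives no unconditional lower bound.

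\emph{Vector responses.} Append zero coordinates to $Y$ and take the reference measure $\mu_T^{\otimes d}$. A coupling is then optimal exactly when its marginal in $(U_1,X,Y)$ solves \eqref{vqr}, and every solution of \eqref{vqr} arises in this way. So the reduction of theorem \ref{two} applies to VQR with the uniform measure on $[0,1]^d$, for every $d$. Theorems \ref{close} and \ref{algo} are proved only for scalar responses. The worst-case complexity for $N=1$ and $T=\infty$ also remains open.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Lemma \ref{incr}}

Put $\ell:=\log n/n$, so that $h=C_1\ell$. The constants $c,C$ below do not depend on $C_1\ge1$. The terms $o(1)$ tend to zero uniformly as $n\to\infty$, for fixed $C_1$. Let $P$ and $P_n$ be the true and the empirical laws.

Intersections of at most three open or closed half-spaces form a Vapnik--Chervonenkis class. By the relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, theorem 5.1), with probability at least $1-n^{-2}$, all such sets satisfy $|P_n(E)-P(E)|\le C(\sqrt{\ell P(E)}+\ell)$. Take $\{\pm Z^\top\xi>r\}$ as the third half-space and integrate over $r>0$. This gives
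\begin{equation}\label{vc}
|(P_n-P)(f\one_E)|\le C\big(\sqrt{\ell P(E)}+\ell\big)
\end{equation}
for $f=Z^\top\xi$ or $f=|Z^\top\xi|$ with $|\xi|=1$, and for $E$ an intersection of at most two half-spaces. In particular, $|\bar Z-\E Z|\le C\sqrt\ell$.

Let $G(\vartheta):=\E(Z\one_{\{Y\le Z^\top\vartheta\}})$, and let $G_n$ be its empirical version. Mean independence gives $G(\theta(t))=t\,\E Z$. Let $\mathcal O$ be the open convex set of those $\vartheta$ for which $z^\top\theta(0)<z^\top\vartheta<z^\top\theta(1)$ on the support of $Z$. The conditional density of $Y$ at $z^\top\theta(t)$ is $g(t|x)/z^\top\theta'(t)$. Hence $G$ has a uniformly continuous derivative on $\mathcal O$, and this symmetric matrix has its eigenvalues in $[c,C]$.

The vector $G_n(\vartheta)-t\bar Z$ is a subgradient of \eqref{kb} at $\vartheta$. Almost surely, no nonvertical hyperplane contains more than $N+1$ observations, so
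\begin{equation}\label{foc}
|G_n(\hat\theta(t))-t\bar Z|\le C/n .
\end{equation}

Let $t\in[h,1-h]$ and $\tau:=\min(t,1-t)$. The ball of radius $c\tau$ around $\theta(t)$ lies in $\mathcal O$. For $\vartheta$ in this ball, apply \eqref{vc} to $\{Y\le Z^\top\vartheta\}$ if $t\le1/2$, and to its complement otherwise. This set has probability $O(\tau)$, so
\[
G_n(\vartheta)-t\bar Z=G(\vartheta)-G(\theta(t))+O(\sqrt{\tau\ell}).
\]
The subgradient therefore points strictly outward on a sphere of radius $C\sqrt{\tau\ell}$ around $\theta(t)$. This sphere lies inside the ball when $C_1$ is large. By convexity, every solution satisfies
\begin{equation}\label{point}
\hat\theta(t)\in\mathcal O,\qquad|\hat\theta(t)-\theta(t)|\le C\sqrt{\tau\ell}.
\end{equation}

Now let $t,t'$ be as in the statement, and put $\hat\gamma:=\hat\theta(t')-\hat\theta(t)$ and $\gamma:=\theta(t')-\theta(t)$. We claim that
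\begin{equation}\label{claim}
|\hat\gamma-\gamma|\le\big(C/\sqrt{C_1}+o(1)\big)h .
\end{equation}
If $t=0$ or $t'=1$, this follows from \eqref{point}. Otherwise, the region between the two fitted hyperplanes has probability at most $C|\hat\gamma|$. By \eqref{foc} and \eqref{vc},
\[
G(\hat\theta(t'))-G(\hat\theta(t))=G(\theta(t'))-G(\theta(t))+o(h)+O\big(\sqrt{\ell|\hat\gamma|}+\ell\big).
\]
The four arguments of $G$ lie in $\mathcal O$, within $o(1)$ of each other. Linearizing gives
\[
|\hat\gamma-\gamma|\le o(1)(|\hat\gamma|+h)+C\big(\sqrt{\ell|\hat\gamma|}+\ell\big).
\]
Since $|\gamma|\le Ch$, this implies first $|\hat\gamma|\le Ch$ and then \eqref{claim}.

On the support of $Z$ we have $z^\top\gamma\ge ch$. For large $C_1$ and $n$, \eqref{claim} gives the same bound for $\hat\gamma$ with a smaller constant, which proves \eqref{incr1}. The slab in \eqref{incr2} then has conditional probability between $ch$ and $Ch$ given $X$. Also $\E|Z^\top\xi|\ge c|\xi|$, so the population version of the sum in \eqref{incr2} is at least $ch|\xi|$. By \eqref{vc}, the sum differs from it by at most $Ch|\xi|/\sqrt{C_1}$. This proves \eqref{incr2} for large $C_1$. \qed

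\begin{thebibliography}{99}\small
\bibitem{BS} Bloomfield, P. and Steiger, W. (1983). \emph{Least Absolute Deviations: Theory, Applications and Algorithms}. Birkh\"auser.
\bibitem{BBL} Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9.
\bibitem{BJR} Bouchitt\'e, G., Jimenez, C. and Rajesh, M. (2007). A new $L^\infty$ estimate in optimal mass transport. \emph{Proc. Amer. Math. Soc.} 135.
\bibitem{CCDG} Carlier, G., Chernozhukov, V., De Bie, G. and Galichon, A. (2020). Vector quantile regression and optimal transport, from theory to numerics. \emph{Empirical Economics}; arXiv:2102.12809.
\bibitem{CCG1} Carlier, G., Chernozhukov, V. and Galichon, A. (2016). Vector quantile regression: an optimal transport approach. \emph{Ann. Statist.} 44.
\bibitem{CCG2} Carlier, G., Chernozhukov, V. and Galichon, A. (2017). Vector quantile regression beyond the specified case. \emph{J. Multivariate Anal.} 161.
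\bibitem{CMS} Carlier, G., Malamut, H. and Sylvestre, M. (2025). Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization. arXiv:2511.16211.
\bibitem{Chen} Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M. and Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. \emph{FOCS}.
\bibitem{CFM} Chernozhukov, V., Fern\'andez-Val, I. and Melly, B. (2022). Fast algorithms for the quantile regression process. \emph{Empirical Economics} 62.
\bibitem{DO} De Loera, J. and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optim.} 17.
\bibitem{DKZ} Ding, M., Kyng, R. and Zhang, P. (2022). Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587.
\bibitem{DLY} Dong, S., Lee, Y.T. and Ye, G. (2021). A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. \emph{STOC}; arXiv:2011.05365.
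\bibitem{Gale} Gale, D. (1963). Neighborly and cyclic polytopes. \emph{Proc. Sympos. Pure Math.} 7.
\bibitem{GO} Goldman, M. and Otto, F. (2020). A variational proof of partial regularity for optimal transportation maps. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 53.
\bibitem{GJ} Gutenbrunner, C. and Jure\v{c}kov\'a, J. (1992). Regression rank scores and regression quantiles. \emph{Ann. Statist.} 20.
\bibitem{Itai} Itai, A. (1978). Two-commodity flow. \emph{J. ACM} 25.
\bibitem{Kalai} Kalai, G. (1985). Hyperconnectivity of graphs. \emph{Graphs Combin.} 1.
\bibitem{Kar} Karmarkar, N. (1984). A new polynomial-time algorithm for linear programming. \emph{Combinatorica} 4.
\bibitem{KW1} Kato, K. and Wang, B. (2026a). Entropic vector quantile regression: duality and Gaussian case. arXiv:2602.11290.
\bibitem{KW2} Kato, K. and Wang, B. (2026b). Sinkhorn algorithms for entropic vector quantile regression. arXiv:2603.21554.
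\bibitem{Kel} Kelner, J. (2026). Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101.
\bibitem{KB} Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46.
\bibitem{Meg} Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. \emph{J. ACM} 31.
\bibitem{NP} Neocleous, T. and Portnoy, S. (2008). On monotonicity of regression quantile functions. \emph{Statist. Probab. Lett.} 78.
\bibitem{Por} Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. \emph{Ann. Statist.} 40.
\bibitem{PK} Portnoy, S. and Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise. \emph{Statist. Sci.} 12.
\bibitem{Ros} Rosenberg, A., Vedula, S., Romano, Y. and Bronstein, A. (2023). Fast nonlinear vector quantile regression. \emph{ICLR}; arXiv:2205.14977.
\bibitem{Zem} Zemel, E. (1984). An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. \emph{Inform. Process. Lett.} 18.
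\end{thebibliography}

\end{document}
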